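# How Far Can the Distance Move? Sharp Error Bounds for Diffusion State Distance under Perturbed Edge Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion state distance (DSD) compares two proteins by running arbitrarily long random walks on an interaction network whose edge weights are uncertain. We ask how accurately those weights must be known. Suppose that every weight of a connected undirected network is multiplied by a factor between $e^{-\varepsilon}$ and $e^{\varepsilon}$, where $\varepsilon\le1$. We show that no DSD value moves by more than $O(\varepsilon\sqrt\Lambda+\varepsilon^2\Lambda)$ times the largest DSD value. Here $\Lambda$ is the logarithm of the inverse of the smallest stationary probability, so $\Lambda\le2\log n$ if the original network is an unweighted graph on $n$ vertices. For every $\varepsilon\le1$ and all large $n$, unweighted graphs attain this bound up to a constant. We also show that the law of the lazy random walk moves by $O(\varepsilon\sqrt\Lambda)$ in total variation, uniformly in time. Its mixing time changes by a factor $O(1+\varepsilon^2\Lambda)$, which is again sharp, and cutoff is preserved when $\varepsilon\sqrt\Lambda\to0$.

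## Introduction

Cao et al. [1] introduced DSD to make finer distinctions in protein interaction networks than shortest paths allow. They noted that interactions differ in reliability, and later work turned confidence scores into edge weights [2]. Mathematical studies of DSD have treated its convergence and its values on particular graphs [3,4]. To our knowledge, none has asked how far DSD can move when the weights are slightly wrong.

For shortest-path length and effective resistance, monotonicity settles the question: a relative error $\varepsilon$ in the weights causes a relative error $O(\varepsilon)$ in the distance. DSD has no such monotonicity, and its walks meet a wrong weight at every step. Classical perturbation theory for Markov chains adds these errors up [5,6] (see [7] for a recent use with multiplicative weight errors). The resulting bounds grow with the length of the walk or with the mixing time, which is already of order $n^2$ on a path.

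The closest earlier work concerns the mixing time itself, which is comparable to the largest DSD value [8]. Ding and Peres [9] showed that bounded changes of the weights can alter its order. For bounded-degree graphs, Hermon and Peres [10] showed that the worst factor is $\Theta(\log n)$, and that changes by factors $1+o(1)$ can produce any diverging factor that is $o(\log n)$. The upper bound recorded there does not improve as $\varepsilon$ decreases, and they ask how small a harmful perturbation can be [10, Remark 1.10].

We determine the worst-case dependence on $\varepsilon$, both for the DSD table and for the mixing time. Errors along a reversible walk largely cancel, because the walk tends to cross each edge equally often in both directions. The part that does not cancel is controlled by the walk's loss of relative entropy, which is only logarithmic in total.

### Definition of the Perturbation Model

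A *network* is a connected graph on $n\ge2$ vertices with symmetric positive edge weights $w(x,y)$. Loops are allowed. Put
$$d(x)=\sum_y w(x,y),\quad M=\sum_x d(x),\quad \pi=\frac dM,\quad P(x,y)=\frac{w(x,y)}{d(x)},\quad \Lambda=\log\frac1{\min_x\pi(x)}.$$
Always $\Lambda\ge\log n$, and $\Lambda\le2\log n$ for an unweighted simple graph.

Let $S_k=I+P+\dots+P^k$, whose row $u$ is the vector $He^{\{k\}}(u)$ of [1]. Let $Z=(I-P+W)^{-1}$, where every row of $W$ equals $\pi$. Writing $e_u$ for a basis row vector,
$$DSD^{\{k\}}(u,v)=\|(e_u-e_v)S_k\|_1,\qquad DSD(u,v)=\|(e_u-e_v)Z\|_1.$$
The second quantity is the limit of the first when the walk is aperiodic [1,4], and is the definition of DSD otherwise [3,4].

Let $D=\max_{u,v}DSD(u,v)$. For a nonempty set $A$, let $H(A)$ be the expected time to hit $A$ from the worst starting vertex. Let $P_L=(I+P)/2$ be the lazy walk, and let $t_{\rm mix}$ be its worst-case mixing time to total variation distance $1/4$.

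For $0<\varepsilon\le1$, an *$\varepsilon$-perturbation* is a symmetric $w'$ with $e^{-\varepsilon}w\le w'\le e^{\varepsilon}w$. Primes mark quantities computed from $w'$. Since $\pi'/\pi$ lies between $e^{-2\varepsilon}$ and $e^{2\varepsilon}$, we have $\Lambda'\le4\Lambda$. The letters $C$ and $c$ denote positive absolute constants.

### Motivation for the Error Measure

If $\varphi$ is the electrical potential of a unit current from $u$ to $v$, then
$$DSD(u,v)=\sum_x d(x)\,|\varphi(x)-\pi\varphi|.\tag{1}$$
Indeed, the row vector with entries $d(x)(\varphi(x)-\pi\varphi)$ is the unique zero-sum solution of $y(I-P)=e_u-e_v$, and so is $(e_u-e_v)Z$.

Consider two hubs $a,b$, each with $N$ pendant leaves, and two vertices $u,v$ adjacent to exactly these hubs. Then $DSD(u,v)=2$. Now raise the weights of $ua$ and $vb$ to $e^\varepsilon$. The mean-zero potential equals $\pm(1-e^{-\varepsilon})/4$ on the two stars, so $DSD'(u,v)\ge\varepsilon N/2$.

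Thus the relative error of a single small distance can be of order $\varepsilon n$. We therefore measure errors against $D$, the scale of the whole table.

### Characteristics of the Error

**Theorem 1.** For every network and every $\varepsilon$-perturbation,
$$\max_{u,v}|DSD'(u,v)-DSD(u,v)|\le C\,(\varepsilon\sqrt\Lambda+\varepsilon^2\Lambda)\,D.$$

**Theorem 2.** There is $n_0$ such that, for all $n\ge n_0$ and $0<\varepsilon\le1$, some unweighted simple graph on $n$ vertices has an $\varepsilon$-perturbation with
$$\max_{u,v}|DSD'(u,v)-DSD(u,v)|\ge c\,(\varepsilon\sqrt{\log n}+\varepsilon^2\log n)\,D.$$

Theorem 1 rests on estimates for the walk itself. For a matrix, $\|\cdot\|$ denotes the largest $L_1$ norm of a row.

**Theorem 3.** For every network and every $\varepsilon$-perturbation:

(a) $\|S_k'-S_k\|\le10\,\varepsilon k\sqrt\Lambda$ for all $k$. Hence $DSD^{\{k\}}$ moves by at most $20\,\varepsilon k\sqrt\Lambda$.

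(b) $\|(P_L')^t-P_L^t\|\le C\varepsilon\sqrt{\min(t,\Lambda)}$ for all $t$.

(c) $H'(A)\le C(1+\varepsilon^2\Lambda)H(A)$ for every nonempty set $A$.

## Methods

### Formal Properties of the Diameter

Let $\sigma$ be a row vector with zero sum. It is a nonnegative combination of vectors $e_u-e_v$ with total coefficient $\|\sigma\|_1/2$. Also $\sigma Z(I-P)=\sigma$, so $\sigma S_k=\sigma Z(I-P^{k+1})$. Therefore
$$\|\sigma Z\|_1\le\tfrac D2\|\sigma\|_1,\qquad \|\sigma S_k\|_1\le D\|\sigma\|_1.\tag{2}$$
Taking $k=0$ shows that $D\ge1$.

The next lemma is a form of the known equivalence between mixing and hitting times [8,11–13]. We include its short proof.

**Lemma 1.** For every vertex $z$ and nonempty set $A$,
$$D\le2H(\{z\}),\qquad D\le2\max_{\pi(B)\ge1/2}H(B),\qquad H(A)\le4D/\pi(A)^2.$$

**Proof.** We can write $DSD(u,v)=\psi(u)-\psi(v)$, where $\psi=Zf$ and $|f|\le1$. Then $(I-P)\psi=f-\pi f$. For $m$ between the extreme values of $\psi$, optional stopping gives
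$$\psi(u)\le m+(1-\pi f)H(\{\psi\le m\}),\qquad \psi(v)\ge m-(1+\pi f)H(\{\psi\ge m\}).$$
Taking $m=\psi(z)$ proves the first bound. Taking a $\pi$-median of $\psi$ proves the second.

By (2) with $\sigma=e_x-\pi$, the expected number of visits from $x$ to $A$ at times $0,\dots,k$ is at least $(k+1)\pi(A)-D$. Take $k+1=\lceil2D/\pi(A)\rceil$. From every vertex, the walk then hits $A$ within $k$ steps with probability at least $\pi(A)/2$. Hence $H(A)\le2k/\pi(A)\le4D/\pi(A)^2$. ∎

### Pairing Each Step with Its Reversal

The following argument is in the spirit of the forward–backward decomposition of Lyons and Zheng [14]. It combines entropy increments with the Cauchy–Schwarz inequality as in [15]. For diffusions, related entropy comparisons of transition probabilities appear in [16].

Start the walk $(X_s)$ at $u$, and let $p_s$ be the law of $X_s$. Define
$$a_s(x,y)=p_s(x)P(x,y),\qquad b_s(x,y)=a_{s+1}(y,x),\qquad \mu_s=\min(a_s,b_s).$$
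Thus $\mu_s$ is the part of the traffic at step $s$ that is matched by opposite traffic at the next step.

Fix a symmetric function $\eta(x,y)$ with $|\eta|\le1$, and functions $\psi_1,\dots,\psi_T$ on the vertices. For $0\le s<T$ put
$$\Delta_s(x,y)=\psi_{s+1}(y)-P\psi_{s+1}(x),\qquad J_s=\sum_{x,y}\eta\,a_s\Delta_s,\qquad V_s=\sum_{x,y}a_s\Delta_s^2,$$
and let $V=\sum_sV_s$. For $0\le s\le T-2$ put
$$K_s=\sum_{x,y}\eta(x,y)\mu_s(x,y)\big[\Delta_s(x,y)+\Delta_{s+1}(y,x)\big],\qquad \chi_s=\sum_{x,y}\frac{(a_s-b_s)^2}{\max(a_s,b_s)},$$
with $0/0=0$.

**Lemma 2.** We have
$$\sum_s\chi_s\le2\Lambda,\qquad \sum_{s=0}^{T-2}|J_s+J_{s+1}-K_s|\le2\sqrt{\Lambda V},\tag{3}$$
and consequently
$$\Big|\sum_{s=0}^{T-1}J_s\Big|\le(1+\sqrt\Lambda)\sqrt V+\frac12\Big|\sum_{s=0}^{T-2}K_s\Big|.\tag{4}$$

**Proof.** Let $E_s=\sum_xp_s(x)\log(p_s(x)/\pi(x))$, so that $E_0\le\Lambda$ and $E_s\ge0$. Both $a_s$ and $b_s$ are probability distributions, and $a_s$ has marginals $p_s$ and $p_{s+1}$. By symmetry of $w$, wherever $a_s(x,y)>0$,
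$$\frac{a_s(x,y)}{b_s(x,y)}=\frac{p_s(x)/\pi(x)}{p_{s+1}(y)/\pi(y)}.$$
Hence $\sum a_s\log(a_s/b_s)=E_s-E_{s+1}$. Taylor's theorem gives
$$a\log(a/b)-a+b\ge\frac{(a-b)^2}{2\max(a,b)}.$$
So $\chi_s\le2(E_s-E_{s+1})$, and the first bound in (3) follows by telescoping.

Next, exchange $x$ and $y$ in $J_{s+1}$. Since $\eta$ is symmetric,
$$J_s+J_{s+1}-K_s=\sum_{x,y}\eta\,\big[(a_s-b_s)_+\Delta_s(x,y)+(b_s-a_s)_+\Delta_{s+1}(y,x)\big].$$
By Cauchy–Schwarz, its absolute value is at most $\sqrt{\chi_s}\sqrt{V_s+V_{s+1}}$. Summing over $s$ and applying Cauchy–Schwarz again completes (3).

Finally, $2\sum_sJ_s=J_0+J_{T-1}+\sum_{s\le T-2}(J_s+J_{s+1})$ and $|J_s|\le\sqrt{V_s}$. This gives (4). ∎

We apply this to a smooth family of weights $w_\theta$ whose logarithmic derivative $\eta=\partial_\theta\log w_\theta$ satisfies $|\eta|\le1$. A dot denotes $\partial_\theta$, and all other quantities are evaluated at the current $\theta$. Differentiating $P=w/d$ gives
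$$\dot P\psi(x)=\sum_yP(x,y)\,\eta(x,y)\,\big(\psi(y)-P\psi(x)\big).\tag{5}$$
In particular, $p_s\dot P\psi_{s+1}=J_s$.

**Lemma 3.** $\|\dot S_k\|\le5k\sqrt\Lambda$.

**Proof.** Let $k\ge1$ and $|f|\le1$. Take $T=k$ and $\psi_s=S_{k-s}f$. Since $\dot S_k=\sum_{s<k}P^s\dot PS_{k-s-1}$, we have $\dot S_kf(u)=\sum_sJ_s$.

The variables $\Delta_s(X_s,X_{s+1})$ are the increments of the Doob martingale of $\sum_{t=1}^kf(X_t)$. Hence $V\le k^2$.

From $\psi_s=f+P\psi_{s+1}$ we get
$$\Delta_s(x,y)+\Delta_{s+1}(y,x)=f(x)+f(y)+\psi_{s+2}(x)-\psi_s(x).$$
This has absolute value at most 4, so $|K_s|\le4$. Now (4) and $\Lambda\ge\log2$ give $|\dot S_kf(u)|\le(3+\sqrt\Lambda)k\le5k\sqrt\Lambda$. ∎

**Lemma 4.** If $P(x,x)\ge1/2$ for all $x$, then $\|\partial_\theta(P^T)\|\le C\sqrt{\min(T,\Lambda)}$ for every integer $T\ge1$.

**Proof.** Let $|f|\le1$ and $\psi_s=P^{T-s}f$. As before, $\partial_\theta(P^T)f(u)=\sum_sJ_s$. Now $V=\operatorname{Var}f(X_T)\le1$, so $|\sum J_s|\le\sum\sqrt{V_s}\le\sqrt T$.

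By (4), it remains to show that $|\sum K_s|\le C\sqrt\Lambda$. Here
$$K_s=c_s(\psi_{s+2}-\psi_s),\qquad\text{where}\quad c_s(x)=\sum_y\eta(x,y)\mu_s(x,y)$$
is viewed as a row vector. Put $\alpha_t=\|P^{t+2}-P^t\|$, which is nonincreasing in $t$. Then
$$\|c_s\|_1\le1,\qquad\|\psi_{s+2}-\psi_s\|_\infty\le\alpha_{T-s-2},\qquad\|c_s-c_{s+2}\|_1\le2\alpha_s.$$
The last bound holds because $|\mu_s-\mu_{s+2}|\le|a_s-a_{s+2}|+|b_s-b_{s+2}|$.

**Claim 1.** $t\alpha_t\le C\sqrt\Lambda$ for all $t\ge1$.

We first deduce the lemma from the claim. Since $|K_s|\le2$, we may assume $T\ge8$. Put $r=\lfloor T/2\rfloor$. The terms with $s<r$ contribute at most $r\alpha_{r-1}\le C\sqrt\Lambda$. For the remaining terms, summation by parts gives
$$\sum_{s=r}^{T-2}K_s=\sum_{s=r}^{T-4}(c_s-c_{s+2})\psi_{s+2}+c_{T-3}\psi_{T-1}+c_{T-2}\psi_T-c_r\psi_r-c_{r+1}\psi_{r+1}.$$
This has absolute value at most $2T\alpha_r+4\le C\sqrt\Lambda$, as required.

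*Proof of Claim 1.* The matrix $P^t$ is a Binomial$(t,1/2)$ mixture of powers of the stochastic matrix $2P-I$. Comparing binomial laws gives the standard estimate $\alpha_t\le C/\sqrt t$.

Apply Lemma 2 with $T=t+2$, $\psi_s=P^{T-s}f$ and $\eta\equiv1$. Every $J_s$ then vanishes, so (3) gives $\sum|K_s|\le2\sqrt\Lambda$. Replacing $\mu_s$ by $a_s$ in $K_s$ yields
$$p_s(\psi_{s+2}-\psi_s)=(P^t-P^{t+2})f(u),$$
which does not depend on $s$. The replacement costs at most $\alpha_{t-s}\sum(a_s-b_s)_+\le\alpha_{t-s}\sqrt{\chi_s}$. Summing over $0\le s<j=\lceil t/2\rceil$, we obtain
$$j\,|(P^t-P^{t+2})f(u)|\le2\sqrt\Lambda+\frac C{\sqrt t}\sqrt{2j\Lambda}\le C\sqrt\Lambda.$$
Maximizing over $f$ and $u$ proves the claim, and with it the lemma. ∎

### Comparing Hitting Times

Integrating a derivative bound for $D$ would allow it to grow exponentially in $\varepsilon\sqrt\Lambda$. To get the true quadratic growth we compare the two networks directly, using a test function of Donsker–Varadhan type [17].

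**Lemma 5.** For every $\varepsilon$-perturbation and nonempty $A$, we have $H'(A)\le C(1+\varepsilon^2\Lambda)H(A)$.

**Proof.** We may assume that $A$ is a proper subset. Write $H=H(A)$ and $\rho=H'(A)/H$. Let
$$\mathcal E(f,g)=\sum_{\{x,y\}}w(x,y)(f(x)-f(y))(g(x)-g(y))=\sum_xd(x)\,[(I-P)f](x)\,g(x).$$

Let $U(x)=1+\mathbb E_x[T_A]/H$, where $T_A$ is the hitting time for the original walk. Then $1\le U\le2$, with $U=1$ on $A$ and $(I-P)U=1/H$ off $A$.

Let $u$ attain $H'(A)$. Let $d'(x)g(x)$ be the expected number of visits to $x$ by the perturbed walk from $u$ before it hits $A$. Then $g=0$ on $A$ and $\sum d'g=\rho H$. Moreover, $\mathcal E'(g,f)=f(u)$ whenever $f$ vanishes on $A$. Put $G=g+H/M$.

**Claim 2.** $\mathcal E(U,G/U)\le\mathcal E'(G,\log U)+2\varepsilon^2\,\mathcal E'(G,\log G)$.

Assuming the claim, we estimate its three terms. First, $\mathcal E'(G,\log U)=\log U(u)\le1$. Second, $g(u)\le\rho H/d'(u)\le e\rho H/d(u)$, so
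$$\mathcal E'(G,\log G)=\log\big(1+Mg(u)/H\big)\le\Lambda+\log(1+e\rho).$$
Third,
$$\mathcal E(U,g/U)=\sum_{x\notin A}\frac{d(x)g(x)}{HU(x)}\ge\frac\rho{2e},\qquad \mathcal E(U,1/U)\ge-\mathcal E(U,U-1)\ge-\frac MH,$$
so $\mathcal E(U,G/U)\ge\rho/(2e)-1$. Together these give
$$\frac\rho{2e}\le2+2\varepsilon^2\Lambda+2\log(1+e\rho).$$
The last term is at most $\rho/(4e)+C$, and the lemma follows.

*Proof of Claim 2.* Consider one edge $\{x,y\}$, with weights $w$ and $w'$, labelled so that $a=G(x)\ge b=G(y)$. Put $\zeta=\log(U(y)/U(x))$. The contribution of this edge to $\mathcal E(U,G/U)-\mathcal E'(G,\log U)$ is
$$(w'-w)(a-b)\zeta-wa(e^\zeta-1-\zeta)-wb(e^{-\zeta}-1+\zeta).$$
Drop the last term, which is nonpositive, and set $\beta=(w'-w)(a-b)/(wa)>-1$. Maximizing over $\zeta$ gives
$$\beta\zeta-(e^\zeta-1-\zeta)\le(1+\beta)\log(1+\beta)-\beta\le\beta^2.$$
The contribution is therefore at most
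$$wa\beta^2=\frac{(w'-w)^2}{ww'}\cdot w'\,\frac{(a-b)^2}a\le2\varepsilon^2\,w'(a-b)(\log a-\log b).$$
Here we used $2\cosh\varepsilon-2\le2\varepsilon^2$ and $1-b/a\le\log(a/b)$. Summing over edges proves the claim. ∎

## Results

### Upper Bounds

**Proof of Theorem 3.** Interpolate by $w_\theta=w\,(w'/w)^{\theta/\varepsilon}$ for $0\le\theta\le\varepsilon$. Along this path $|\eta|\le1$ and $\Lambda_\theta\le4\Lambda$. Integrating Lemma 3 gives (a).

For (b), add weight $d_\theta(x)$ to the loop at each vertex $x$. This produces the lazy walk, preserves $\pi_\theta$, and keeps $|\eta|\le1$. Integrating Lemma 4 gives (b). Part (c) is Lemma 5. ∎

**Proof of Theorem 1.** A set with $\pi'(A)\ge1/2$ has $\pi(A)\ge e^{-2}/2$. Lemmas 1 and 5 therefore give
$$D'\le C(1+\varepsilon^2\Lambda)D.\tag{6}$$
No distance moves by more than $\max(D,D')$, so this settles the case $\varepsilon^2\Lambda\ge1$.

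For the other case, put $k=\lceil2D\rceil\le3D$ and
$$Q=\frac{S_k}{k+1},\qquad B=\frac1{k+1}\sum_{j<k}S_j,$$
so that $(I-P)B=I-Q$. Define $Q'$ and $B'$ with the same $k$. By Theorem 3(a),
$$\|Q'-Q\|\le10\varepsilon\sqrt\Lambda,\qquad\|B'-B\|\le5\varepsilon k\sqrt\Lambda.$$
Let $\sigma=e_u-e_v$, $y=\sigma Z$ and $y'=\sigma Z'$. Then $y(I-Q)=\sigma B$ and $y'(I-Q')=\sigma B'$. Hence
$$(y'-y)(I-Q)=\sigma(B'-B)+y'(Q'-Q).$$
By (2), $Q$ shrinks the norm of every zero-sum vector by a factor of at least 2. It follows that
$$\|y'-y\|_1\le20\,\varepsilon\sqrt\Lambda\,(3D+D').$$
When $\varepsilon^2\Lambda\le1$, inequality (6) bounds this by $C\varepsilon\sqrt\Lambda\,D$. ∎

### Networks Attaining the Bounds

Both examples exploit the sensitivity of harmonic measure on a tree, a mechanism used by Benjamini [18] and applied to mixing times in [9,10]. The second is a variant of the constructions in [9,10], arranged to give the exact order in $\varepsilon$. Its placement of delays is suggested by the reverse $L\log L$ inequality for martingales [19].

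Let $n$ be large, and let $\ell$ be the largest integer with $4^{\ell+1}\le n$. Each graph has a hub $z$, to which we attach pendant leaves until there are exactly $n$ vertices.

**Lemma 6.** If $\varepsilon^2\ell\le1$, there is an unweighted simple graph on $n$ vertices with $D\le C\ell$ in which an $\varepsilon$-perturbation increases some distance by at least $c\,\varepsilon\ell^{3/2}$.

**Proof.** *The graph.* Take two binary trees of depth $\ell$, rooted at $u$ and $v$, and identify corresponding leaves. Below each identified vertex hang a further binary tree of depth $\ell$. Join every vertex on level $2\ell$ to $z$.

Until the walk hits $z$, its level is a birth-and-death chain. The expected time from level $j$ to level $j+1$ is the total degree of levels $0,\dots,j$, divided by the number of edges between these two levels. That number lies between $2^j$ and $2^{j+2}$, so each such time is at most 9. Lemma 1 gives $D\le C\ell$.

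*The perturbation.* Put $\delta=\varepsilon/12$, and define a function $m$ on a binary tree of depth $\ell$ as follows. It is 0 at the root. The two children of $x$ receive $m(x)+\delta$ and $m(x)-\delta$ if $|m(x)|<1/4$, and both receive $m(x)$ otherwise. Thus $|m|\le1/2$.

Along a uniformly random ray, $m$ is a stopped simple random walk. By Kolmogorov's inequality, it is stopped with probability at most $16\delta^2\ell\le1/2$. Its final value $m_\ell$ therefore satisfies $\mathbb Em_\ell^2\ge\delta^2\ell/2$ and $\mathbb Em_\ell^4\le3\delta^4\ell^2$. Hölder's inequality gives
$$\mathbb E|m_\ell|\ge\delta\sqrt\ell/5.$$

We prescribe a potential and a current, and then choose weights to fit them. On the copies $x_u,x_v$ of a vertex $x$ of depth $j\le\ell$, set
$$\varphi(x_u)=2^{-j}(1+m(x))-2^{-\ell}(1-m(x)),$$
$$\varphi(x_v)=-2^{-j}(1-m(x))+2^{-\ell}(1+m(x)).$$
At $j=\ell$ both equal $2^{1-\ell}m(x)$. Below that level, let $\varphi$ halve at each step. Put $\varphi=0$ on $z$ and its pendant leaves.

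Send current $2^{-j}(1+m(x))$ into $x_u$ from its parent, and current $2^{-j}(1-m(x))$ from $x_v$ to its parent. All other edges keep weight 1 and carry current equal to their potential drop. Because $m$ is a martingale, this is a unit flow from $u$ to $v$.

On the edge above $x_u$ or $x_v$, the potential drop differs from the current by at most $(2^{1-j}+2^{-\ell})\delta$. The current is at least $2^{-j-1}$. So Ohm's law holds with a resistance within $6\delta=\varepsilon/2$ of 1. This defines an $\varepsilon$-perturbation with potential $\varphi$. Setting $m\equiv0$ gives the unperturbed potential $\varphi_0$.

*The change in distance.* Both potentials sum to zero on each level, and $d$ is constant on levels. Hence $\sum d\varphi=\sum d\varphi_0=0$, and $DSD(u,v)=\sum d|\varphi_0|$ by (1).

On levels $j<\ell$,
$$|\varphi(x_u)|+|\varphi(x_v)|\ge\varphi(x_u)-\varphi(x_v)=|\varphi_0(x_u)|+|\varphi_0(x_v)|.$$
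On each of the levels $\ell,\dots,2\ell$, we have $\varphi_0=0$, while $|\varphi|$ sums to $2\mathbb E|m_\ell|$. Also $\sum d|\varphi|\le C\ell$ and $|d'-d|\le2\varepsilon d$. Using (1) again,
$$DSD'(u,v)\ge\sum d'|\varphi|-\Big|\sum d'\varphi\Big|\ge\sum d|\varphi|-C\varepsilon\ell\ge DSD(u,v)+\frac{\varepsilon\ell^{3/2}}{30}-C\varepsilon\ell.$$
For large $\ell$ this proves the lemma. ∎

**Lemma 7.** For every $0<\varepsilon\le1$, there is an unweighted simple graph on $n$ vertices with $D\le C\ell$ that has an $\varepsilon$-perturbation with $D'\ge c\,\ell\,(2\varepsilon^2\ell/25-1)$.

**Proof.** *The graph.* Take a binary tree of depth $\ell$ and join its leaves to $z$. Let $q=e^\varepsilon/(1+e^\varepsilon)$. For a vertex $x$ reached by $i$ left steps and $j$ right steps, put
$$\nu(x)=q^i(1-q)^j,\qquad\lambda(x)=2^{i+j}\nu(x).$$
Call a non-root vertex *marked* if $\lfloor\log\lambda\rfloor$ is larger there than at all its proper ancestors. Attach $\ell$ pendant leaves to every marked vertex. For large $n$, at least $n/2$ vertices are pendant leaves of $z$ and there are at most $2n$ edges. Hence $\pi(z)\ge1/8$.

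*The original walk.* Along a uniformly random downward ray from any tree vertex $a$, the values of $\lambda$ form a nonnegative martingale. To meet an $i$th mark strictly below $a$, this martingale must exceed $e^{i-1}\lambda(a)$. By the maximal inequality, this has probability at most $e^{1-i}$. The expected number of marks on the ray, including $a$, is thus at most 3:
$$\sum_{\substack{y\text{ marked}\\ y\text{ in the subtree of }a}}2^{-\operatorname{dist}(a,y)}\le3.\tag{7}$$

Ground $z$ and inject a unit current at a tree vertex $x$. Call the resulting potential $g_x$, so that $\mathbb E_xT_z=\sum_yd(y)g_x(y)$. Every tree vertex has resistance 1 to $z$ through its own subtree, so $g_x(x)\le1$. Moving away from $x$, the potential is multiplied by at most $2/3$ on an upward step and by exactly $1/2$ on a downward step. Pendant leaves share the potential of their neighbour.

Grouping the vertices $y$ by their lowest common ancestor with $x$, and using (7), we get
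$$\mathbb E_xT_z\le\sum_{i\ge0}(2/3)^i\,\big[3(\ell+1)+2\ell\cdot3\big]\le C\ell.$$
Starting at a pendant leaf adds one step. Lemma 1 gives $D\le C\ell$.

*The perturbed walk.* Give left tree edges weight $e^\varepsilon$ and right tree edges weight $e^{-\varepsilon}$. By induction from the bottom, the two branches below each internal vertex have conductances $q$ and $1-q$ to $z$, so every subtree still has resistance 1. A unit current from the root therefore has potential $\nu$. It follows that
$$H'(\{z\})\ge\ell\sum_{x\text{ marked}}\nu(x).$$

The sum is the expected number of marks on a ray with law $\nu$. Each step raises $\log\lambda$ by less than 1, so the ray to a bottom vertex $y$ carries at least $\log\lambda(y)-1$ marks. By Pinsker's inequality,
$$\mathbb E_\nu\log\lambda(y)=\ell\,\big[q\log(2q)+(1-q)\log(2-2q)\big]\ge2\ell(q-\tfrac12)^2\ge2\varepsilon^2\ell/25.$$
Finally, $\pi'(z)\ge e^{-2}/8$, so Lemma 1 gives $D'\ge c\,H'(\{z\})$. ∎

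**Proof of Theorem 2.** Note that $\ell$ has the order of $\log n$. If $\varepsilon^2\ell\le1$, use Lemma 6. If $\varepsilon^2\ell$ exceeds a sufficiently large absolute constant, Lemma 7 gives $D'-D\ge c\,\varepsilon^2\ell D$, and a pair attaining $D'$ moves by at least this much. In the remaining range, use Lemma 6 with $\ell^{-1/2}$ in place of $\varepsilon$. ∎

### Mixing Results

We use the following theorem of Peres and Sousi [11] (see also [12]). For every finite irreducible reversible chain, the lazy mixing time is within absolute constant factors of $\max_{\pi(A)\ge1/4}H(A)$. Together with Lemma 1, it gives $cD\le t_{\rm mix}\le CD$.

**Corollary 1.** (a) Every $\varepsilon$-perturbation satisfies $t'_{\rm mix}\le C(1+\varepsilon^2\Lambda)\,t_{\rm mix}$. For all large $n$ and all $0<\varepsilon\le1$, some unweighted graph on $n$ vertices attains this bound up to a constant factor.

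(b) Consider a sequence of networks and perturbations with $\varepsilon\sqrt\Lambda\to0$. The perturbed lazy walks have total variation cutoff if and only if the original ones do.

(c) If $\varepsilon^2\min(t_{\rm mix},\Lambda)$ is below a sufficiently small absolute constant, then $t'_{\rm mix}\le3\,t_{\rm mix}$.

**Proof.** Part (a) follows from (6) and Lemma 7. When $\varepsilon^2\log n$ is bounded, the trivial perturbation attains the bound.

Let $\tau(t)$ be the worst-case total variation distance of the lazy walk from equilibrium at time $t$. Theorem 3(b) and $\|\pi'-\pi\|_1\le C\varepsilon$ give
$$|\tau'(t)-\tau(t)|\le C\varepsilon\sqrt{\min(t,\Lambda)}\qquad(t\ge1).$$
Under the assumption of (b), this tends to zero uniformly in $t$, which proves (b). The standard bound $\tau(3t_{\rm mix})\le1/8$ gives (c). ∎

## Discussion

For networks with $\Lambda=O(\log n)$, a relative precision of $o(1/\sqrt{\log n})$ in the weights determines the whole DSD table to within $o(D)$, however slowly the walk mixes. Theorem 2 shows that no weaker precision suffices in general. The same threshold guarantees that cutoff survives.

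Hermon and Peres [10, Remark 1.10] ask whether perturbations of size $o(t_{\rm mix}^{-\alpha})$, with $\alpha>1/2$, can increase the order of the mixing time. Corollary 1(c) rules this out, although that much needs only the elementary $\sqrt t$ part of Theorem 3(b). The main point is that $t_{\rm mix}$ can be replaced by $\Lambda$, which may be exponentially smaller.

The results need the weights to be close edge by edge. Closeness of the Laplacians as quadratic forms is not enough. For a non-bipartite $r$-regular Ramanujan graph [20], the operator $I-P$ is within a factor $1\pm O(r^{-1/2})$ of that of the complete graph, which has $D\le2$. But DSD is never less than hop distance, as one sees by applying $(e_u-e_v)Z(I-P)=e_u-e_v$ to the function $\operatorname{dist}(u,\cdot)$. The Ramanujan graph therefore has $D\ge c\log n/\log r$. A spectral version of (6) would give $D\le C(1+r^{-1}\log n)$, which fails for large fixed $r$ as $n\to\infty$.

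Our model covers errors in the confidence of recorded interactions. It does not cover interactions that are wholly missing or spurious. The extremal examples contain a hub, and we have not optimized constants or tested the bounds on measured networks. Finally, the guarantee is additive. It preserves the order of two distances whose gap exceeds twice the bound of Theorem 1, but, as the two-hub example shows, the ranking of very close neighbours can still be fragile.
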